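# A Short Proof of the High Reliability Asymptotics for Two-Client Inter-Delivery Time Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

When two sensors share an unreliable wireless channel, a scheduler has to keep the gaps between each sensor's deliveries below a threshold. Guo, Singh, Kumar and Niu studied a risk-sensitive version of this problem in which the failure probabilities vanish at the same rate. Their main theorem gives the asymptotic cost of a "modified least time-to-go" (MLG) policy, a lower bound on the optimal cost, and sufficient conditions for the two to agree.

We give a short, self-contained proof of that theorem. The thresholds must be at least 2, and one misprinted constant is corrected. The proof checks a one-step inequality for an explicit test function, and this check supplies both the upper and the lower bounds. It also yields the exact leading term of the optimal cost over all history-dependent policies, and hence a necessary and sufficient condition for the MLG policy to be asymptotically optimal. When the condition fails, the unmodified least time-to-go policy is asymptotically optimal.

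**Keywords:** Scheduling; Packet Inter-Delivery Time; Risk-Sensitive Control; Minimum Cycle Mean

## 1. Introduction

A controller that receives measurements over a wireless link needs them at regular intervals. Guo, Singh, Kumar and Niu [1] model this need by giving each client an inter-delivery threshold and penalizing overruns exponentially. They analyze the resulting Markov decision process in the *high reliability regime*, where a transmission of client $n$ fails with probability $b_n\epsilon$ and $\epsilon\to0$.

Their main result, [1, Theorem 3], concerns two clients with thresholds $\tau$ and $\tau+\Delta$. It computes the cost of the MLG policy to order $\epsilon^{\tau-1}$, bounds the optimal cost from below, and deduces that MLG is asymptotically optimal in three ranges of the parameters.

We prove all three statements for every $\tau\ge2$, every $\Delta\ge0$ and every risk parameter $\theta>0$. The idea is to write down an approximate eigenfunction of the dynamic programming operator. Near a threshold it is given by a four-line table. Elsewhere it is a shortest-path length in a small graph. A tuning parameter close to 1 gives the error near the thresholds whichever sign we wish, so one calculation bounds the cost from both sides. What remains is to compare three kinds of cycles in the graph. No result of [1], or of any other paper, is assumed.

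Two points about the statement in [1] need attention. The factor $e^2-1$ printed in its constant $A_0$ should be $e^{2\theta}-1$. Also, the theorem needs $\tau\ge2$, a condition that [1] writes down only in its multi-client section. Section 7 shows that both changes are necessary. We do not treat the conditional result of [1] for more than two clients.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives a comparison principle, and Section 5 applies it to the test function. The main theorem follows in Section 6, examples in Section 7, and conclusions in Section 8.

## 2. Related Work

Guo, Singh, Kumar and Niu [1] give the only proof of the theorem that we have seen. They restrict attention to "non-exclusionary" stationary policies and express the cost through regeneration cycles. They then cut each cycle at pairs of consecutive successes and estimate the pieces. Their text treats $\Delta\ge2$ and omits the proofs of several supporting estimates. Its renewal formula is derived by moving a random number of cycles outside an expectation. The proof below needs none of these steps.

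We do keep their guiding picture, which is to follow the trajectory with no failures and charge each of its states for the shortest runs of failures that cause an overrun. The three kinds of cycles in our proof correspond to the three terms of their constant $A_2$. The same authors published a later journal paper on this problem [2]. We have not been able to consult it, so all comparisons are with [1], and we claim no priority over [2] for the sharper constants.

Howard and Matheson [3] connected risk-sensitive costs with eigenvalues of nonnegative matrices. Our Lemma 1 is the standard controlled form of the Collatz–Wielandt bounds [4]. Cavazos-Cadena and Hernández-Hernández [5] and Biswas and Borkar [6] give much more general results of this kind.

Karp [7] studied the minimum cycle mean, and the shortest-path potential in Section 5.3 is the usual one for that problem. Akian, Bapat and Gaubert [8] used cycle means to obtain asymptotics of Perron eigenvalues. Perturbing a test function to absorb an error is also a familiar device, found for example in the work of Evans [9]. Our contribution is the particular test function and the proof it gives.

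## 3. System Model

Two clients have integer thresholds $\tau_1=\tau\ge2$ and $\tau_2=\tau+\Delta$, where $\Delta\ge0$. In each slot one client $u\in\{1,2\}$ is served, and we write $\bar u$ for the other. Given the past, the transmission fails with probability $b_u\epsilon$, where $b_1,b_2>0$.

We use the finite-state process in which [1, Theorem 3] is stated, called MDP-2 there. Let $x_n\in\{0,\dots,\tau_n\}$ be the time since the last delivery of client $n$, truncated at $\tau_n$. We record the state by the *times-to-go*,
$$s=(i,j):=(\tau_1-x_1,\ \tau_2-x_2).$$
A success for client $u$ leads to $S_us$ and a failure leads to $Fs$, where
$$S_1s=\big(\tau_1,(j-1)^+\big),\qquad S_2s=\big((i-1)^+,\tau_2\big),\qquad Fs=\big((i-1)^+,(j-1)^+\big).$$

Let $c(s)$ be the number of zero coordinates of $s$, and fix $\theta>0$. A policy $\pi$ may be randomized and history-dependent. Its cost is
$$J(\pi,s):=\limsup_{T\to\infty}\frac{\ln V_T^\pi(s)}{\theta T},\qquad V_T^\pi(s):=\mathrm E_\pi\Big[e^{\theta\sum_{t<T}c(s(t))}\,\Big|\,s(0)=s\Big].$$
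Put $J^\star(s):=\inf_\pi J(\pi,s)$. A policy is *asymptotically optimal* if $J(\pi,s)/J^\star(s)\to1$ as $\epsilon\to0$ for every $s$. All parameters other than $\epsilon$ are held fixed.

The *least time-to-go (LG)* policy $f^{\rm LG}$ serves client 1 if $i<j$, and client 2 otherwise. The *MLG* policy $f^{\rm MLG}$ of [1] differs from it only in the state $(\tau,\tau+1)$, that is, $\mathbf x=(0,\Delta-1)$, where it serves client 2.

Throughout, we write
$$m:=\tau-1,\qquad a:=e^\theta,\qquad \gamma:=a-1,\qquad H_k:=\sum_{l=0}^k b_1^l\,b_2^{k-l}.$$
For either client $u$ and every $k\ge1$,
$$H_k=b_{\bar u}^k+b_uH_{k-1}.\tag{1}$$

## 4. The Risk-Sensitive Comparison Principle

To treat the optimal cost and the two policies together, let $\mathcal U(s)$ be the set of controls allowed in state $s$. We use three choices:
$$\mathcal U(s)=\{1,2\},\qquad \mathcal U(s)=\{f^{\rm MLG}(s)\},\qquad \mathcal U(s)=\{f^{\rm LG}(s)\}.$$
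Let $J_{\mathcal U}(s)$ be the infimum of the cost over policies that use only allowed controls. It equals $J^\star(s)$, $J(f^{\rm MLG},s)$ and $J(f^{\rm LG},s)$, respectively. For a function $h$ on the states, define
$$L_uh(s):=a^{c(s)}\big[(1-b_u\epsilon)\,h(S_us)+b_u\epsilon\,h(Fs)\big],\qquad Lh(s):=\min_{u\in\mathcal U(s)}L_uh(s).$$
When $c(s)=0$, this reads
$$L_uh(s)-1=(1-b_u\epsilon)\big(h(S_us)-1\big)+b_u\epsilon\big(h(Fs)-1\big).\tag{2}$$

**Lemma 1.** *For every positive function $h$ and every initial state $s$,*
$$\min\frac{Lh}{h}\ \le\ e^{\theta J_{\mathcal U}(s)}\ \le\ \max\frac{Lh}{h},$$
*where the minimum and maximum are taken over all states.*

*Proof.* Put $Z_T:=\mathrm E_\pi\big[e^{\theta\sum_{t<T}c(s(t))}\,h(s(T))\big]$. The ratio $Z_T/V_T^\pi(s)$ lies between $\min h$ and $\max h$, so $Z_T$ and $V_T^\pi(s)$ have the same exponential growth rate. Conditioning on the history and on the control $u(T)$ gives
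$$Z_{T+1}=\mathrm E_\pi\big[e^{\theta\sum_{t<T}c(s(t))}\,L_{u(T)}h(s(T))\big].$$
Hence $Z_{T+1}\ge Z_T\min(Lh/h)$ for every allowed policy. For a policy that always attains the minimum defining $Lh$, we also have $Z_{T+1}\le Z_T\max(Lh/h)$. ∎

## 5. The High Reliability Asymptotics

### 5.1 Levels and the Test Function

Define the *level* of a state by
$$d(i,j):=\begin{cases}\min\{i,j\}&\text{if } i\ne j,\\ (i-1)^+&\text{if } i=j.\end{cases}$$
Informally, it is the number of consecutive failures after which a cost is unavoidable. If $d(s)\ge1$, then $c(s)=0$, and $Fs=(i-1,j-1)$ has level $d(s)-1$.

Call $s$ *safe* if $d(s)\ge m$, and *unsafe* otherwise. An unsafe state of level $k$ belongs to exactly one of the four types below. We give it a positive weight $w_\kappa(s)$, which depends on a tuning parameter $\kappa\in[\frac12,2]$. In types I and III, $n$ denotes the client whose time-to-go is $k$.

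| Type | Times-to-go, in either order | $w_\kappa(s)$ |
|---|---|---|
| I | $k$ and at least $k+2$ | $b_n^k$ |
| II | $k+1$ and $k+1$ | $\kappa H_k$ |
| III | $k$ and $k+1$ | $\kappa H_k+(1+\kappa\gamma)\,b_n^k$ |
| IV | $0$ and $0$ (so $k=0$) | $1+a+\kappa a^2$ |

The test function is
$$h(s):=\begin{cases}1+\gamma\,\kappa^{k+1}w_\kappa(s)\,\epsilon^k&\text{if $s$ is unsafe, of level $k$},\\ 1+\gamma\,v(s)\,\epsilon^m&\text{if $s$ is safe}.\end{cases}\tag{3}$$
Here $v$ is a real function, independent of $\epsilon$ and $\kappa$, to be chosen in Section 5.3. For small $\epsilon$, the function $h$ is bounded and at least $\frac12$.

### 5.2 Unsafe States

At an unsafe state, serving a most urgent client removes one factor $\kappa$ from (3), and the other control does no better to leading order.

**Lemma 2.** *Let $s$ be unsafe, of level $k$. For small $\epsilon$, uniformly in $\kappa\in[\frac12,2]$,*
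$$L_uh(s)\ \ge\ 1+\gamma\,\kappa^{k}w_\kappa(s)\,\epsilon^k+O(\epsilon^{k+1}),\tag{4}$$
*with equality if client $u$ has least time-to-go, ties included.*

*Proof.* Suppose first that $u$ has least time-to-go. After a success its time-to-go is $\tau_u\ge k+2$.

- In type I, client $\bar u$ is then left with at least $k+1$. So $S_us$ has level at least $k+1$, and $h(S_us)=1+O(\epsilon^{k+1})$.
- In the other types, client $\bar u$ is left with exactly $k$. So $S_us$ has type I and level $k$, and $h(S_us)=1+\gamma\kappa^{k+1}b_{\bar u}^k\epsilon^k$.

If $k\ge1$, then $Fs$ has the same type as $s$ and has level $k-1$. By (2), $L_uh(s)=1+\gamma\kappa^kW\epsilon^k+O(\epsilon^{k+1})$, where
$$W=\begin{cases}b_u\cdot b_u^{k-1}&\text{in type I},\\ \kappa b_{\bar u}^k+b_u\cdot\kappa H_{k-1}&\text{in type II},\\ \kappa b_{\bar u}^k+b_u\big(\kappa H_{k-1}+(1+\kappa\gamma)b_u^{k-1}\big)&\text{in type III}.\end{cases}$$
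In each case $W=w_\kappa(s)$ by (1).

If $k=0$, then $L_uh(s)=a^{c(s)}h(S_us)+O(\epsilon)$. Up to $O(\epsilon)$, its values in types I–IV are
$$a,\qquad 1+\kappa\gamma,\qquad a(1+\kappa\gamma),\qquad a^2(1+\kappa\gamma).$$
Each of these equals $1+\gamma w_\kappa(s)$.

Now suppose that $u$ does not have least time-to-go. Then $s$ has type I or III, and $S_us$ has type I and level $(k-1)^+$. If $k\ge1$, then (2) shows that $L_uh(s)-1$ is at least a positive constant times $\epsilon^{k-1}$, which implies (4). If $k=0$, then $L_uh(s)=a(1+\kappa\gamma)+O(\epsilon)$, and $a(1+\kappa\gamma)$ is at least the values just found for types I and III. ∎

### 5.3 Safe States and Their Cycles

The safe states are those with $i,j\ge m$, except $(m,m)$. Form a directed graph on them, with an *edge* $(s,u)$ from $s$ to $S_us$ whenever $S_us$ is safe. Thus $(s,1)$ is an edge exactly when $j\ge\tau$, and $(s,2)$ is an edge exactly when $i=\tau$. Both LG and MLG select an edge at every safe state.

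Charge each edge the *toll*
$$g(s,u):=\begin{cases}b_u\,w_1(Fs)&\text{if } d(s)=m,\\ 0&\text{if } d(s)>m,\end{cases}$$
where $w_1$ is the weight at $\kappa=1$.

Every edge with $u=1$ lowers $j$, and every edge with $u=2$ ends at $s_0:=(m,\tau_2)$. The simple cycles of the graph are therefore
$$\Gamma_\ell:\quad s_0\xrightarrow{\,1\,}(\tau,\tau_2-1)\xrightarrow{\,1\,}\cdots\xrightarrow{\,1\,}(\tau,\tau_2-\ell+1)\xrightarrow{\,2\,}s_0,\qquad 2\le\ell\le\Delta+2.$$
The cycle $\Gamma_\ell$ has $\ell$ edges. Let $G_\ell$ be its total toll, and put
$$\lambda:=\min\{G_\ell/\ell:\ \Gamma_\ell\text{ uses only controls allowed by }\mathcal U\}.$$

We now choose $v$. Consider the paths of allowed edges that start at a safe state $s$ and end with their first edge having $u=2$. There is at least one such path, and there are only finitely many. Let $v(s)$ be the least sum of $g-\lambda$ along them.

For $s=s_0$ these paths are the allowed cycles, so $v(s_0)=0$. Splitting off the first edge of a path then gives, for every safe $s$,
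$$\min_{\text{allowed edges }(s,u)}\big\{g(s,u)+v(S_us)\big\}=v(s)+\lambda.\tag{5}$$

**Lemma 3.** *For each of the three choices of $\mathcal U$ and every initial state $s$,*
$$J_{\mathcal U}(s)=\frac{\gamma}{\theta}\,\lambda\,\epsilon^m+O(\epsilon^{m+1}).$$

*Proof.* Put $\rho:=1+\gamma\lambda\epsilon^m$.

Let $s$ be unsafe, of level $k$. The exceptional state of MLG is safe, so $\mathcal U(s)$ contains a client with least time-to-go. Since $k+1\le m$, Lemma 2 and (3) give, uniformly in $\kappa$,
$$Lh(s)-\rho h(s)=(1-\kappa)\,\gamma\kappa^kw_\kappa(s)\,\epsilon^k+O(\epsilon^{k+1}).$$
The factor $\gamma\kappa^kw_\kappa(s)$ is bounded away from zero. We can therefore fix a large constant $C$ such that, for small $\epsilon$ and at all unsafe states,
$$Lh\ge\rho h\ \text{ if }\kappa=1-C\epsilon,\qquad Lh\le\rho h\ \text{ if }\kappa=1+C\epsilon.\tag{6}$$

Now let $s$ be safe, and take either of these values of $\kappa$. By the definition of the toll, the failure term in (2) is $\gamma g(s,u)\epsilon^m+O(\epsilon^{m+1})$ for an edge $(s,u)$. For an edge we thus have
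$$L_uh(s)=1+\gamma\big[g(s,u)+v(S_us)\big]\epsilon^m+O(\epsilon^{m+1}).$$
If $(s,u)$ is not an edge, then $S_us$ is unsafe, and $L_uh(s)-1$ is at least a positive constant times $\epsilon^{m-1}$. Such a control does not attain the minimum when $\epsilon$ is small. By (5),
$$Lh(s)=1+\gamma\big[v(s)+\lambda\big]\epsilon^m+O(\epsilon^{m+1})=\rho h(s)+O(\epsilon^{m+1}).\tag{7}$$

Apply the lower bound of Lemma 1 with $\kappa=1-C\epsilon$, and the upper bound with $\kappa=1+C\epsilon$. By (6) and (7), $e^{\theta J_{\mathcal U}(s)}=\rho+O(\epsilon^{m+1})$ for every initial state. Taking logarithms completes the proof. ∎

## 6. Asymptotically Optimal Policies

**Theorem 1.** *Fix $\tau\ge2$, $\Delta\ge0$ and $\theta,b_1,b_2>0$. For every initial state $s$, as $\epsilon\to0$:*

1) *The cost of the MLG policy is $J(f^{\rm MLG},s)=\frac{e^\theta-1}{\theta}\lambda^{\rm MLG}\epsilon^{\tau-1}+O(\epsilon^\tau)$, where*
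$$\lambda^{\rm MLG}=\begin{cases}H_m+\frac{\gamma}{2}\,(b_1^m+b_2^m)&\text{if }\Delta=0,\\ H_m/2&\text{if }\Delta=1,\\ b_1^m/\Delta&\text{if }\Delta\ge2.\end{cases}$$

2) *The optimal cost is $J^\star(s)=\frac{e^\theta-1}{\theta}\lambda^\star\epsilon^{\tau-1}+O(\epsilon^\tau)$, where*
$$\lambda^\star=\begin{cases}\lambda^{\rm MLG}&\text{if }\Delta\le1,\\ \min\Big\{\dfrac{b_1^m}{\Delta},\dfrac{H_m}{\Delta+1}\Big\}&\text{if }\Delta\ge2.\end{cases}$$

3) *The MLG policy is asymptotically optimal if and only if $\Delta\le1$ or*
$$b_1^m\le\Delta\sum_{l=1}^{m}b_2^l\,b_1^{m-l}.\tag{8}$$
*In all other cases the LG policy is asymptotically optimal.*

*Proof.* By Lemma 3, it suffices to add up the tolls on the cycles. The table in Section 5.1 gives the following values.

| State $s$ | $Fs$ is | Toll $g(s,u)$ |
|---|---|---|
| $(m,j)$ with $j>\tau$ | of type I | $b_1^m$ |
| $(\tau,j)$ with $j>\tau$ | safe | $0$ |
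| $(\tau,\tau)$ | of type II | $b_uH_{m-1}$ |
| $(m,\tau)$ with $u=1$, or $(\tau,m)$ with $u=2$ | of type III | $b_uH_{m-1}+a\,b_u^m$ |

If $\Delta=0$, the only cycle is $(m,\tau)\to(\tau,m)\to(m,\tau)$. By (1), its toll is $G_2=2H_m+\gamma(b_1^m+b_2^m)$. This proves 1) and 2) in this case.

If $\Delta\ge1$, then (1) gives
$$\begin{aligned}G_\ell&=b_1^m\qquad(2\le\ell\le\Delta),\\ G_{\Delta+1}&=b_1^m+b_2H_{m-1}=H_m,\\ G_{\Delta+2}&=b_1^m+b_1H_{m-1}+b_2H_{m-1}+a\,b_2^m=2H_m+\gamma b_2^m.\end{aligned}$$
The LG policy follows $\Gamma_{\Delta+1}$. The MLG policy follows $\Gamma_{\Delta+1}$ if $\Delta=1$, and $\Gamma_\Delta$ if $\Delta\ge2$. This proves 1).

The cycle $\Gamma_{\Delta+2}$ has mean toll greater than $2H_m/(\Delta+2)\ge H_m/(\Delta+1)$, so it is never best. When $\Delta\ge2$, the best of the cycles with $\ell\le\Delta$ is $\Gamma_\Delta$. This proves 2).

Finally, $\lambda^\star>0$, so MLG is asymptotically optimal exactly when $\lambda^{\rm MLG}=\lambda^\star$. For $\Delta\ge2$ this means $(\Delta+1)b_1^m\le\Delta H_m$, which is (8). Otherwise the best cycle is $\Gamma_{\Delta+1}$, the cycle of the LG policy. This proves 3). ∎

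Theorem 1 contains the statement of [1]. To make this explicit, put $b_{\min}:=\min\{b_1,b_2\}$ and recall the constants of [1], with the misprint in $A_0$ corrected:
$$A_0:=\frac{e^\theta-1}{\theta}\sum_{l=1}^{m-1}b_1^lb_2^{m-l}+\frac{b_1^m+b_2^m}{2\theta}\,(e^{2\theta}-1),\qquad A_1:=b_1^m+m\,b_{\min}^m,$$
$$A_2:=\min\Big\{\frac{b_1^m}{\Delta},\ \frac{A_1}{\Delta+1},\ \frac{A_1+\sum_{l=1}^mb_2^lb_1^{m-l}}{\Delta+2}\Big\}.$$

**Corollary 1** ([1, Theorem 3]). *Under the assumptions of Theorem 1, for every initial state $s$:*

1) *$J(f^{\rm MLG},s)=K\epsilon^{\tau-1}+O(\epsilon^\tau)$, where $K$ equals $A_0$, $\frac{e^\theta-1}{2\theta}H_m$ and $\frac{e^\theta-1}{\theta\Delta}b_1^m$ for $\Delta=0$, $\Delta=1$ and $\Delta\ge2$, respectively.*

2) *$J^\star(s)\ge K'\epsilon^{\tau-1}+o(\epsilon^{\tau-1})$, where $K'$ equals $A_0$, $\frac{e^\theta-1}{2\theta}A_1$ and $\frac{e^\theta-1}{\theta}A_2$ in the same three cases. In particular, the least cost of a stationary policy obeys this bound.*

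3) *The MLG policy is asymptotically optimal if (i) $\Delta=0$, or (ii) $\Delta=1$ and $b_1\le b_2$, or (iii) $\Delta\ge2$ and $b_1^{\tau-1}\le\Delta(\tau-1)b_2^{\tau-1}$.*

*Proof.* Since $\gamma(1+\gamma/2)=(e^{2\theta}-1)/2$, we have $A_0=\frac\gamma\theta\big[H_m+\frac\gamma2(b_1^m+b_2^m)\big]$. This gives 1), and also 2) for $\Delta=0$. The rest of 2) follows from $H_m\ge A_1$.

Cases (i) and (ii) of 3) have $\Delta\le1$. In case (iii) we check (8). If $b_1\le b_2$, each term of the sum in (8) is at least $b_1^m$. If $b_1>b_2$, the sum is at least $m\,b_2^m$, and (8) follows from the hypothesis. ∎

Thus the condition $b_1\le b_2$ in (ii) can be dropped, and (8) is the exact form of (iii).

## 7. Examples

*The constant $A_0$.* Let $\tau_1=\tau_2=2$ and $b_1=b_2=b$. Under MLG, successes in consecutive slots belong to different clients. Hence, for $t\ge2$, $c(s(t))$ is the number of failures in slots $t-2$ and $t-1$. Apart from boundary terms, each failure is counted twice, so
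$$J(f^{\rm MLG},s)=\frac1\theta\ln\big(1+b\epsilon(e^{2\theta}-1)\big).$$
This exact formula agrees with Theorem 1, and it shows that $A_0$ must contain $e^{2\theta}-1$ rather than $e^2-1$.

*The condition $\tau\ge2$.* For $\tau_1=\tau_2=1$, the formula for $A_0$ would give a limiting cost of $(e^{2\theta}-1)/\theta>2$. This is impossible, because $c\le2$ forces $J\le2$.

*The range of optimality.* Let $\tau_1=3$ and $\tau_2=5$, thresholds used in the simulations of [1]. Condition (iii) covers $b_1/b_2\le2$. By (8), MLG is asymptotically optimal exactly when $b_1/b_2\le1+\sqrt3$. Above that ratio, LG has a strictly smaller leading coefficient.

## 8. Conclusions

For two clients with thresholds at least 2, the high reliability theorem of [1] follows from a one-step calculation with an explicit test function. The calculation identifies the leading coefficient of the cost with a minimum cycle mean, up to the factor $(e^\theta-1)/\theta$. It covers all history-dependent policies, closes the gap between the upper and lower bounds of [1], and shows that either the MLG policy or the LG policy is always asymptotically optimal in this setting.

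## References

[1] X. Guo, R. Singh, P. R. Kumar, and Z. Niu. A high reliability asymptotic approach for packet inter-delivery time optimization in cyber-physical systems. In *Proc. ACM MobiHoc*, 2015. arXiv:1504.03076.

[2] X. Guo, R. Singh, P. R. Kumar, and Z. Niu. A risk-sensitive approach for packet inter-delivery time optimization in networked cyber-physical systems. *IEEE/ACM Transactions on Networking*, 26(4), 2018.

[3] R. A. Howard and J. E. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 18(7):356–369, 1972.

[4] L. Collatz. Einschließungssatz für die charakteristischen Zahlen von Matrizen. *Mathematische Zeitschrift*, 48:221–226, 1942.

[5] R. Cavazos-Cadena and D. Hernández-Hernández. A characterization of the optimal risk-sensitive average cost in finite controlled Markov chains. *Annals of Applied Probability*, 15, 2005. arXiv:math/0503478.

[6] A. Biswas and V. S. Borkar. Ergodic risk-sensitive control—a survey. arXiv:2301.00224, 2023.

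[7] R. M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics*, 23:309–311, 1978.

[8] M. Akian, R. Bapat, and S. Gaubert. Asymptotics of the Perron eigenvalue and eigenvector using max-algebra. *C. R. Acad. Sci. Paris, Série I*, 327:927–932, 1998.

[9] L. C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. *Proc. Royal Society of Edinburgh A*, 111:359–375, 1989.
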